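\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\mi}{\mathsf{i}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Np}{\mathsf{N}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of an Unknown SNR in Secure Analog Transmission With Side Information at the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ Gaussian source is sent over a Gaussian wiretap channel, with one channel use per sample, to a receiver that has Gaussian side information. The transmitter knows the eavesdropper's SNR $s_2$, but only a lower bound $s_1\ge s_2$ on the SNR of the main channel. The regret of a code is the largest logarithmic ratio, over all SNRs above $s_1$, between its distortion and the optimum distortion for a known SNR. For a vanishing leakage rate, the minimum regret over all codes is determined within an absolute constant factor for all parameters, and within a factor $1+o(1)$ whenever it tends to zero. In particular, without side information and with $s_1=s_2\to0$, it is asymptotic to $\sqrt{s_2/2}$. For a fixed leakage rate, the exact leading term is found as $s_1\to\infty$. The bounds are attained by time sharing among hybrid digital-analog codes whose digital index selects a rotation of the analog part. The converse shows that every code with small regret contains such a rotation, and that conveying it costs power.
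\end{abstract}

\section{Introduction}

Information theoretic secrecy began with \cite{sh}, was carried to noisy channels in \cite{wy}, and to Gaussian channels in \cite{lh}. When the message is an analog source, one also wants the reconstruction to improve with the signal-to-noise ratio (SNR), which the transmitter may not know. Without an eavesdropper or side information this costs nothing, since uncoded transmission of a Gaussian source is optimum at every SNR \cite{gob}. However, the uncoded signal leaks information, and it spends power on what the receiver already knows.

Hybrid digital-analog codes address these defects. In \cite{kz,wnc}, codes are given that are optimum with receiver side information at a design SNR and keep improving above it. In \cite{wn}, this is done for the wiretap channel with positive leakage, and a gap to the known-SNR optimum is observed. Bagherikaram and Plataniotis \cite{bp} treat secrecy and side information together, including a zero leakage rate, and obtain the best possible distortion exponent. Other secure hybrid codes appear in \cite{vps}, and broadcast versions without secrecy in \cite{ntg,gt}. Codes that meet a prescribed distortion-versus-SNR profile at other bandwidth ratios are studied in \cite{bt,lk}.

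Since the exponent in \cite{bp} is optimum, what remains is the multiplicative gap to the known-SNR optimum. The only converse in \cite{wn,bp} is that optimum itself. Outer bounds for source broadcasting \cite{rfz,yll} have no secrecy constraint. We know of no earlier positive lower bound on the gap.

In this paper, we determine how small the gap can be made. Let $s_1$ be the minimum SNR of the receiver, $s_2\le s_1$ the SNR of the eavesdropper, and $\gamma$ the squared correlation between source and side information. Let $\Lc$ be the smallest achievable worst-case logarithmic gap. The codes are arbitrary and need not be optimum at any SNR. For matched bandwidth and a vanishing leakage rate, we prove that $\Lc$ is within absolute constant factors of
\begin{equation}\label{Psi}
\Psi=\min\Big\{\frac{s_2}{s_1},\sqrt{s_2}\Big\}+\frac{\gamma}{1+s_1}.
\end{equation}
We also give an explicit quantity $\ell$, defined in (\ref{ell}), such that $\Lc/\ell\to1$ uniformly as $\ell\to0$. Two special cases are
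\begin{align}
\Lc&\sim\sqrt{s_2/2} &&(\gamma=0,\ s_1=s_2\to0),\label{sqrt}\\
\Lc&\sim\max\{s_2,\gamma(1+s_2)\}/s_1 &&(s_2,\gamma\text{ fixed},\ s_1\to\infty).\label{high}
\end{align}
In (\ref{sqrt}), the loss is of much larger order than the capacity of the eavesdropper's channel. It still tends to zero, whereas the first hybrid scheme of \cite{bp} loses at least 3~dB there for every design SNR. In the regime of (\ref{high}), that scheme loses about $(1+s_2)/s_1$. Its loss can therefore be multiplied by $\max\{s_2/(1+s_2),\gamma\}$, and by no smaller factor. We extend (\ref{high}) to positive leakage. The case $s_2=0$ gives the exact first-order price of the high-SNR robustness found in \cite{kz}, for Gaussian side information and no interference.

Our codes combine hybrid coding \cite{wnc,mlk} and the likelihood encoder \cite{scp} with orthogonal scrambling, which was used with a secret key in \cite{wy2}. Our converse follows codes across SNRs by means of the minimum mean-square error (MMSE), as is done for wiretap codes in \cite{bus}. It also uses conditionally independent copies, as in \cite{zy}, and the view of the deficit in the logarithmic Sobolev inequality as the entropy of a hidden mixture \cite{els}.

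\section{Preliminaries And Related Works}

\subsection{Notation}

Logarithms are natural, $n$ is the blocklength, and $|\cdot|$ is the Euclidean norm. For random vectors, matrices or arrays, $\ip ab$ is $1/n$ times the expected sum of the products of corresponding entries, and $\|a\|^2=\ip aa$. Thus a standard Gaussian vector in $\mathbb R^n$ and an $n\times n$ orthogonal matrix both have norm one. The operator norm is $\|M\|_{op}$, and $\|M\|_1$ is $1/n$ times the expected sum of the singular values. We put
\[
\mmse(a|\G)=\|a-\E[a|\G]\|^2,\qquad \mi(a;b|\G)=\tfrac2nI(a;b|\G),\qquad \Np(a|\G)=\frac{e^{2h(a|\G)/n}}{2\pi e}.
\]
We write $a\approx b$ for $\|a-b\|\to0$. A \emph{copy of $a$ given $\G$} is a variable $a^*$ with the same conditional law given $\G$, drawn conditionally independently of everything else. It satisfies $\|a-a^*\|^2=2\mmse(a|\G)$ and $\ip a{a^*}=\|\E[a|\G]\|^2$.

\subsection{System Model And Problem Statement}

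\underline{Source Model}: As in \cite{bp}, the source is $V=V'+T\in\mathbb R^n$. The side information $V'$ and the innovation $T$ are independent i.i.d.\ Gaussian vectors. We normalize $\sigma_t^2=1$, so that $\sigma_v^2=1/(1-\gamma)$ with $0\le\gamma<1$. Equivalently, the receiver knows
\[
S=\sqrt\gamma\,V+G,
\]
where $G$ is standard Gaussian and independent of $V$, and $T=V-\sqrt\gamma S$ is standard Gaussian and independent of $S$.

\underline{Channel Model}: The output at SNR $s$ is $Y_s=\sqrt sX+W_s$, with $W_s$ standard Gaussian. The receiver observes $Y_s$ for some $s\ge s_1$ and knows $s$. The eavesdropper observes $Z=Y_{s_2}$. We assume $s_1\ge s_2\ge0$ and $s_1>0$.

\underline{Coding Scheme}: A code is a sequence of stochastic encoders $V\mapsto X\in\mathbb R^n$ with $\|X\|\le1$. Its distortion is $D(s)=\limsup_n\mmse(V|S,Y_s)$, which is at most one.

\underline{Secrecy Requirements}: Every code must satisfy $\limsup_n\frac1nI(V;Z)\le I_e$. We assume $0\le I_e\le\frac12\log(1+s_2)$, since larger values impose no constraint. Put
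\[
\kappa=(1+s_2)e^{-2I_e},\qquad D^*(s)=\frac{\kappa}{1+s}.
\]
This is the optimum distortion when $s$ is known \cite{bp}, as also follows from Theorem~\ref{t1} and (\ref{ent}) below.

\begin{defi}
The regret of a code is $\sup_{s\ge s_1}\log\big(D(s)/D^*(s)\big)$. Its infimum over all codes is $\Lc$.
\end{defi}

For $\sigma\ge s_1$ let
\begin{equation}\label{psi}
\psi(\sigma)=\max\Big\{\frac{\kappa-1}{\sigma},\frac{\gamma\kappa}{1+\sigma}\Big\}\le\frac{\kappa}{1+\sigma}\le1,
\end{equation}
and let $\ell\in[0,1]$ be the solution of
\begin{equation}\label{ell}
\ell=\int_0^1\psi\big(\max\{s_1,\ell/w\}\big)\,dw .
\end{equation}
It exists and is unique, because the right side is continuous and nonincreasing in $\ell$. Restricting the integral to $w\ge\ell/s_1$ gives
\begin{equation}\label{ell1}
(1-\ell/s_1)\psi(s_1)\le\ell\le\psi(s_1).
\end{equation}
Restricting it to $w\ge\frac12$ gives $2\ell\ge\psi(\max\{s_1,2\ell\})$. For $I_e=0$, the two terms of (\ref{Psi}) are therefore at most $2\ell$ and $6\ell$, so that
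\begin{equation}\label{ell2}
\Psi\le8\ell .
\end{equation}
If $I_e=\gamma=0$ and $s_1\le\sqrt{s_2/2}$, then $\ell=\sqrt{s_2/2}$.

\subsection{Related Works}

\subsubsection{Hybrid Wyner-Ziv Coding}
In our notation, the first hybrid scheme of \cite{bp}, designed for SNR $\sigma$, has
\begin{equation}\label{bp}
\frac{D^*(s)}{D(s)}=1-\frac{\kappa}{1+\sigma}\cdot\frac{s-\sigma}{1+s},\qquad s\ge\sigma .
\end{equation}
Its decoder fails below $\sigma$. For $\kappa=1$ this is the performance in \cite{kz,wnc}.

\subsubsection{Estimation in Gaussian Noise}
The following facts \cite{gsv,pp} hold in any dimension, for every $\xi$ such that $(\xi,X)$ is independent of the noise, and conditionally on side information:
\begin{gather}
\tfrac{d}{ds}\mi(X;Y_s)=\mmse(X|Y_s),\qquad -\tfrac{d}{ds}\mmse(\xi|Y_s)=\|\Cov(\xi,X|Y_s)\|^2,\label{immse}\\
\nabla_y\E[\xi|Y_s=y]=\sqrt s\,\Cov(\xi,X|Y_s=y).\label{grad}
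\end{gather}
In particular $\mi(X;Y_s)\le s\mmse(X)$. In dimension $n$ one also has $\mi(X;Y_s)\le\log(1+s\mmse(X))$. With independent noises, $\mi(X,\xi;\sqrt sX+W,\sqrt{s'}\xi+W')$ is jointly concave in $(s,s')$, and its partial derivatives are the MMSEs of $X$ and $\xi$. Its tangent plane at $(s,0)$, evaluated at $(0,1)$, gives
\begin{equation}\label{tan}
\mi(\xi;\xi+W')\le\mi(X;Y_s)-s\mmse(X|Y_s)+\mmse(\xi|Y_s).
\end{equation}
The Fisher information of $Y_s$ per dimension is $1-s\mmse(X|Y_s)$. By Stam's inequality \cite{stam}, Fisher information per dimension times entropy power is at least one. By Jensen's inequality this also holds conditionally.

\subsubsection{Almost Gaussian Vectors}
By Talagrand's inequality \cite{tal}, any $a\in\mathbb R^n$ can be coupled with a standard Gaussian vector $z$, independent of $\G$, so that
\begin{equation}\label{tal}
\|a-z\|^2\le\|a\|^2-1-\log\Np(a|\G).
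\end{equation}
We call $a$ \emph{almost Gaussian given $\G$} if the right side tends to zero. In that case
\begin{equation}\label{quad}
\ip{Ma}{M'a}=\ip M{M'}+o(1)
\end{equation}
for $\G$-measurable matrices $M,M'$ of bounded operator norm, since equality holds for $z$.

\section{Secure Hybrid Coding Schemes With Random Rotations}

In this section, we first replace the coefficient $\kappa/(1+\sigma)$ in (\ref{bp}) by $\psi(\sigma)$. We then combine many design SNRs.

\subsection{A Single Design SNR}

\begin{thm}\label{t1}
For every $\sigma\ge s_1$ there is a code with
\begin{equation}\label{one}
\frac{D^*(s)}{D(s)}\ge1-\psi(\sigma)\frac{s-\sigma}{1+s}\qquad\text{for all }s\ge\sigma .
\end{equation}
\end{thm}

\begin{IEEEproof}
Write $\psi=\psi(\sigma)$. If $\psi=1$, then $\kappa=1+\sigma$ and $X=0$ suffices. Otherwise put
\[
\beta^2=\frac{1-\psi}{\kappa},\qquad\frac1\tau=\frac{1+\sigma\psi}{\kappa}-\gamma,\qquad D_0(s)=\Big(\frac1\tau+\gamma+s\beta^2\Big)^{-1}.
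\]
The two terms in (\ref{psi}) ensure $0<\tau\le\sigma_v^2$ and $\beta^2\tau\le1$, and $D_0$ meets (\ref{one}) with equality. Decrease $\beta$ slightly, and choose $p\in(\beta^2\tau,1)$ with $(1+p\sigma)D_0(\sigma)>\kappa$.

On blocks of length $b$, take independent vectors $V_q,V_e,X_d$ with i.i.d.\ Gaussian entries of variances $\sigma_v^2-\tau$, $\tau$ and $p-\beta^2\tau$. Take also an independent uniformly distributed orthogonal matrix $O$. Set
\[
U=(V_q,X_d,O),\qquad V=V_q+V_e,\qquad X=X_d+\beta OV_e,\qquad\bar Z=Y_{\kappa-1}.
\]
The law of $Y_s$ given $(V_q,V_e)$ depends only on $|V_e|$. By convexity, the divergence between the laws for two radii $a,a'$ is at most $s\beta^2(a-a')^2/2$. Since $\operatorname{Var}|V_e|\le\tau$, it follows that $I(S;Y_s)\le I(V;Y_s)\le s/2$ for every $b$. Also,
\begin{align*}
I(U;V,\bar Z)&\le I(U;V)+I(X;\bar Z)\le\frac b2\log\frac{\kappa\sigma_v^2}{\tau},\\
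I(U;S,Y_\sigma)&=I(V;S)+I(X;Y_\sigma)-I(S;Y_\sigma)-I(V;S,Y_\sigma|U)\\
&\ge\frac b2\log\frac{(1+p\sigma)D_0(\sigma)\sigma_v^2}{\tau}-\frac\sigma2 .
\end{align*}
For large $b$ we can thus choose $R$ with $I(U;V,\bar Z)<R<I(U;S,Y_\sigma)$.

\emph{Codebook Generation:} Let $n=kb$, and draw $\lceil e^{kR}\rceil$ codewords, each made of $k$ independent samples of $U$. In the \emph{ideal experiment}, a codeword is chosen uniformly and the other variables are generated from it as above. Since $R>I(U;V,\bar Z)$, the soft covering lemma \cite{cuff} shows that the law of $(V,\bar Z)$ approaches the blockwise i.i.d.\ law $q$ in expected total variation. Since $R<I(U;S,Y_\sigma)$, the codeword can be decoded from $(S,Y_\sigma)$ with vanishing error probability. Since $p<1$, we have $\Pr(|X|^2>n)\to0$. Fix codebooks with these three properties.

\emph{Encoding:} Given $V$, draw the codeword from its conditional law in the ideal experiment, and send $X_d+\beta O(V-V_q)$ in each block. Send zero instead if the total energy would exceed $n$. The actual and ideal experiments differ by $o(1)$ in total variation.

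\emph{Decoding:} At any $s\ge\sigma$, the receiver decodes the codeword and forms the linear estimate of $V$. In the ideal experiment, its error is Gaussian with covariance $D_0(s)I$. Projecting the estimate onto the ball of radius $2\sigma_v\sqrt n$ makes events of vanishing probability negligible. Hence $D(s)\le D_0(s)$.

\emph{Leakage:} Let $\pi$ be the actual law. Then $I(V;\bar Z)\le\E\log\big(\pi(\bar Z|V)/q(\bar Z)\big)$. Closeness in total variation gives $\pi(\bar Z|V)\le2q(\bar Z|V)$ with probability tending to one. It also shows that $\frac1n\log\big(q(\bar Z|V)/q(\bar Z)\big)$ converges in probability to a number at most $\kappa/(2b)$. Since $\pi(\bar z|v)\le(2\pi)^{-n/2}$ and $q(\bar z)$ is Gaussian, the integrand divided by $n$ is at most $C(1+|\bar Z|^2/n)$, which is uniformly integrable. Therefore $\limsup\frac1nI(V;\bar Z)\le\kappa/(2b)$. Finally, $\bar Z$ is a degraded version of $Z$, so
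\[
I(V;Z)-I(V;\bar Z)\le I(X;Z)-I(X;\bar Z)\le\frac n2\log\frac{1+s_2}{\kappa}=nI_e .
\]
Let $b\to\infty$ and restore $\beta$ along a diagonal sequence. Distortion is monotone in $s$, so it suffices to control countably many SNRs.
\end{IEEEproof}

\subsection{Time Sharing Among Design SNRs}

\begin{thm}\label{t2}
If $I_e=0$, then $\Lc\le\Psi\log4$ and $\Lc\le\ell+O(\ell^{3/2})$, with an absolute implied constant.
\end{thm}

\begin{IEEEproof}
The code of Theorem~\ref{t1} loses at most $-\log(1-\psi(\sigma))$ above $\sigma$, and at most $\log((1+\sigma)/\kappa)$ below $\sigma$. The choice $1+\sigma=\max\{1+s_1,2\kappa\}$ gives $\Lc\le\log2$. The choice $\sigma=\max\{s_1,\sqrt{s_2}\}$ has $\psi(\sigma)\le\Psi$, and $\sigma\le\Psi$ if $\sigma>s_1$. It gives $\Lc\le-\log(1-\Psi)\le\Psi\log4$ when $\Psi\le\frac12$. This proves the first bound.

For the second bound, we may assume $0<\ell\le\frac18$. Put $\sigma(w)=\max\{s_1,\ell/w\}$. The function $\psi(\sigma(w))$ is nondecreasing with integral $\ell$, so it is at most $\ell/(1-w)$. Since $\sigma\psi(\sigma)$ is nondecreasing, $\psi(\sigma(1))\le2\psi(\sigma(\frac12))\le4\ell$.

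Split the block into $k$ equal parts, and encode part $j$ independently with design SNR $\sigma(\max\{j/k,\sqrt\ell\})$. The leakage rate is zero. For large $k$, the average of $\psi$ over the parts is at most $\ell+O(\ell^{3/2})$.

Fix $s\ge s_1$. A part with design SNR $\sigma\le s$ has $D/D^*\le1+\frac{s}{1+s}\frac{\psi(\sigma)}{1-4\ell}$. Any other part has $D/D^*\le1+s$. If $s\ge\sqrt\ell$, all parts are of the first kind. If $s<\sqrt\ell$, the first kind contributes $O(\ell^{3/2})$ to $D/D^*-1$, and the second kind makes up a fraction at most $\ell/s$. In both cases $D(s)/D^*(s)\le1+\ell+O(\ell^{3/2})$.
\end{IEEEproof}

\section{The Structure of Codes With Small Regret}

In this section, we consider a sequence of parameter values, and for each a code with regret less than $\epsilon$, where $\epsilon\to0$. From now on, $o(\cdot)$, $O(\cdot)$ and $\approx$ refer to this sequence.

\subsection{Basic Inequalities}

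For each member of the sequence we fix one large $n$, and write $D(s)$ for the distortion at that blocklength. By monotonicity in $s$, there is $\epsilon'<\epsilon$ such that $D\le e^{\epsilon'}D^*$ on $[s_1,\bar s]$, with $\bar s$ as large as we wish. We may assume that $X$ is bounded. Indeed, at fixed $n$, setting $X$ to zero outside a large ball changes the distortions and the leakage arbitrarily little. The excess of the leakage rate over $I_e$ only multiplies $\kappa$ by a factor arbitrarily close to one. It is chosen after the parameters and can be made smaller than every error term below, so we omit it.

We realize all outputs from one Brownian motion, so that $Y_w$ is a degraded version of $Y_s$ for $w<s$. Let $\F_s$ be generated by $S$ and $(Y_w)_{w\le s}$; the pair $(S,Y_s)$ is a sufficient statistic. Let $\hat X_s,\hat T_s$ be the conditional means given $\F_s$, and let $\tilde X_s,\tilde T_s$ be the errors. Define
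\begin{gather*}
m(s)=\|\tilde X_s\|^2,\qquad\Sigma_s=\Cov(X,T|\F_s),\qquad\MI(s)=\mi(X;Y_s|S),\\
\Delta(s)=\log(1+s)-\MI(s),\qquad\omega(s)=\Delta'(s)=\frac1{1+s}-m(s)\ge0,\\
J(s)=1-sm(s)=\frac{1}{1+s}+s\omega(s).
\end{gather*}
Since $I(T;Z|S)\le I(V;Z)$, secrecy gives
\begin{equation}\label{sec}
\mi(X;Z|T,S)\ge\MI(s_2)-2I_e=\log\kappa-\Delta(s_2).
\end{equation}
For $s\ge s_2$ we have $\mi(T;Y_s|S)\le\MI(s)-\mi(X;Z|T,S)$. Hence, for $s_1\le s\le\bar s$,
\begin{equation}\label{ent}
D^*(s)\le D^*(s)e^{\Delta(s)-\Delta(s_2)}\le\Np(T|\F_s)\le D(s)\le e^{\epsilon'}D^*(s).
\end{equation}
In particular, $\tilde T_s/\sqrt{D^*(s)}$ is almost Gaussian given $\F_s$. Also $\Delta(\bar s)-\Delta(s)\le\epsilon'$ for $s\ge s_2$. Combining this with $\MI(\bar s)-\MI(s)\le\log(1+(\bar s-s)m(s))$ gives $(1+s)m(s)\ge e^{-\epsilon'}-(1+s)/(1+\bar s)$. For large $\bar s$, therefore,
\begin{equation}\label{om}
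(1+s)\omega(s)=1-(1+s)m(s)\le\epsilon,\qquad s_2\le s\le10(1+s_1).
\end{equation}
We bound the regret from below by showing that $\omega$ cannot be too small.

\begin{lem}\label{lside}
Let the matrix $B$ be a function of $(X,V)$ with $\|B\|_{op}\le1$. For $s$ as in (\ref{om}), we have $\epsilon\ge\gamma(1+s)\ip B{\Sigma_s}^2$.
\end{lem}

\begin{IEEEproof}
Gaussian integration by parts in $G$, with (\ref{grad}) applied to the observation $S$, gives
\begin{equation}\label{stein}
\ip{\hat X_s}{BG}=\sqrt\gamma\,\ip B{\Sigma_s}.
\end{equation}
The vectors $X$, $W_s$ and $BG$ are orthogonal and have norm at most one. Their inner products with $\tilde X_s$ are $m$, $-\sqrt s\,m$ and $-\sqrt\gamma\ip B{\Sigma_s}$. Bessel's inequality gives $m\ge(1+s)m^2+\gamma\ip B{\Sigma_s}^2$. Now use (\ref{om}) and $m\le1/(1+s)$.
\end{IEEEproof}

\subsection{Stability of the Uncoded Scheme}

The next lemma says that a code which performs almost as well as uncoded transmission is close to a rotation of the source. Moreover, a very weak observation reveals the rotation.

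\begin{lem}\label{lstab}
Let $x,v\in\mathbb R^n$ have finite moments, with $\|x\|\le1$, $\|v\|=1$ and $\Np(v|\G)\ge e^{-\delta}$. Let $y_w=\sqrt wx+W_w$, with noise independent of $(x,v,\G)$, and suppose that
\[
\mmse(v|\G,y_w)\le\frac1{1+w}+\delta,\qquad0\le w\le1.
\]
If $u_0\to0$ and $\delta/u_0\to0$, then for some $u\le u_0$ an orthogonal polar factor $O$ of $\Cov(x,v|\G,y_u)$ satisfies $x\approx Ov$.
\end{lem}

\begin{IEEEproof}
Everything is conditioned on $\G$, which we suppress. Let $\hat v_w=\E[v|y_w]$. The hypotheses and $\mi(v;y_w)\le\mi(x;y_w)\le\log(1+w)$ give
\begin{equation}\label{s1}
\|\hat v_w\|^2=\frac{w}{1+w}+O(\delta),\qquad\mi(x;y_w)\ge\log(1+w)-3\delta .
\end{equation}
By (\ref{immse}), there is $u\in[u_0/2,u_0]$ at which $\Sigma=\Cov(x,v|y_u)$ has $\|\Sigma\|\le1+o(1)$. Put $\rho=(u+\delta/u)^{1/4}$ and $r=u/\rho$. Both tend to zero.

\emph{Step 1: the constant term.} Expand $f=\hat v_u$ in Hermite polynomials of $W_u$, with $x$ fixed. By (\ref{grad}),
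\[
f=f_0+\sqrt u\,A^TW_u+f_{\ge2},\qquad f_0=\E[f|x],\quad A=\E[\Sigma|x].
\]
Let $y'$ be a second observation at SNR $u$ with independent noise, and let $f',\Sigma'$ be computed from it. By (\ref{s1}),
\[
\mi(y_u;y')=2\,\mi(x;y_u)-\mi(x;y_{2u})\le u^2+3\delta .
\]
If $v^*$ is a copy of $v$ given $y_u$, then $\E[f|y']=\E[v^*|y']$. By (\ref{tal}), this vector has squared norm at most $\delta+\mi(y_u;y')$. Hence
\begin{equation}\label{f0}
\|f_0\|^2=\ip f{f'}\le\|f\|\sqrt{\delta+\mi(y_u;y')}=O(\rho^2u).
\end{equation}

\emph{Step 2: the linear term.} Take $y_u$ to be a degraded version of $y_r$, and put $F=\E[f|y_r]$. This averaging replaces $W_u$ by $W_r$ and multiplies the Hermite component of degree $j$ by $\rho^{j/2}$. Thus $\|F-\sqrt{\rho u}\,A^TW_r\|^2=O(\rho^2u)$. Dividing the identity $\|f\|^2=\ip vf=\ip{\hat v_r}F$ by $u$ gives
\[
\ip{\hat v_r/\sqrt r}{A^TW_r}\to1 .
\]
The first vector has norm $1+o(1)$. The second has norm $\|A\|\le\|\Sigma\|\le1+o(1)$. Therefore $\|A\|\to1$, $\Sigma'\approx A$, and
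\begin{equation}\label{s2}
\hat v_r/\sqrt r\approx A^TW_r\approx\Sigma'^TW_r ,
\end{equation}
where we used that $W_r$ is independent of $(A,\Sigma')$.

\emph{Step 3: large singular values.} Let $\Pi$ project onto the eigenvectors of $\Sigma'^T\Sigma'$ with eigenvalues above $L=(ur)^{-1/2}$, so that $\|\Pi\|^2=O(1/L)$. Now let $v^*$ be a copy of $v$ given $y_r$. Since $\mi(v^*;y')\le u$, Jensen's inequality and (\ref{tal}) give
\[
\|\Pi\hat v_r\|\le\|\Pi v^*\|\le\|\Pi\|+\sqrt{\delta+u}=o(\sqrt r).
\]
By (\ref{s2}), $\|\Sigma'\Pi\|\to0$. Hence $\|\Sigma'(I-\Pi)\|\to1$.

\emph{Step 4: the other singular values.} Let $C_x,C_v$ be the covariance matrices of $x,v$ given $y'$. Their expected traces are at most $n$. The Gaussian maximum entropy bound gives
\[
\tfrac1n\E\log\det C_v\ge-\delta-u,\qquad\tfrac1n\E\log\det(I+C_x)\ge\mi(x;y_1|y')\ge\log2-3\delta-u .
\]
Both $\lambda-1-\log\lambda$ and $\frac{\lambda-1}2-\log\frac{1+\lambda}2$ are at least a positive constant times $(\sqrt\lambda-1)^2$. So $\|C_x^{1/2}-I\|$ and $\|C_v^{1/2}-I\|$ are $O(\sqrt u)$. Write $\Sigma'=C_x^{1/2}KC_v^{1/2}$ with $\|K\|_{op}\le1$. By the Cauchy-Schwarz inequality, $\|\Sigma'-K\|_1=O(\sqrt u)$. Consequently
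\[
1-o(1)=\ip{\Sigma'(I-\Pi)}{\Sigma'}\le\|\Sigma'\|_1+O(\sqrt{Lu}),
\]
and $Lu=\sqrt\rho\to0$. As $\Sigma$ and $\Sigma'$ have the same law, $\ip x{Ov}\ge\|\Sigma\|_1-\|\hat v_u\|\ge1-o(1)$.
\end{IEEEproof}

\subsection{The Rotation Contained in a Secure Code}

\begin{lem}\label{lrot}
Suppose that $\psi(s_1)\to0$ and $\epsilon=o(s_1)$. Then there are an SNR $s_0\ge s_1$ with $s_0/s_1\to1$, an $\F_{s_0}$-measurable orthogonal matrix $O_0$, and a function $B$ of $(X,V)$ with $\|B\|_{op}\le1$ and $B\approx O_0$, such that, uniformly in $s\in[s_0,2s_0]$,
\begin{equation}\label{rot}
\|\sqrt\kappa\tilde X_s-O_0\tilde T_s\|^2=o(D^*(s)),\qquad\ip B{\Sigma_s}=(1+o(1))\frac{\sqrt\kappa}{1+s}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Take $\G=\F_{s_1}$, $x=\sqrt{1+s_1}\,\tilde X_{s_1}$ and $v=\tilde T_{s_1}/\sqrt{D(s_1)}$. Observing $y_u$ raises the SNR to $s_1+u(1+s_1)$. So (\ref{ent}) gives the hypotheses of Lemma~\ref{lstab} with $\delta=2\epsilon$. Choose $u_0$ with $\epsilon=o(u_0)$ and $u_0=o(\min\{1,s_1\})$. Let $s_0=s_1+u(1+s_1)$ and $O_0$ come from that lemma. Subtracting from $x-O_0v$ its conditional mean gives the first claim in (\ref{rot}). The same claim holds for the errors given any larger $\sigma$-field.

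Let $(S',Y')$ be a copy of $(S,Y_{s_0})$ given $(X,V)$, and let $O_0'$ be computed from it. Let $\tilde V$ be the error in estimating $V$ from both pairs. Then $\|(O_0-O_0')\tilde V\|^2=o(D^*(s_0))$. The two channel outputs amount to one at SNR $2s_0$, and
\[
\mi(V;S'|S,Y_{s_0},Y')\le\gamma D(2s_0)\le e^\epsilon\psi(s_1)\to0.
\]
By (\ref{ent}), $\tilde V/\sqrt{D^*(2s_0)}$ is almost Gaussian given both pairs. So (\ref{quad}) yields $O_0\approx O_0'$, and hence $B=\E[O_0|X,V]\approx O_0$.

Finally, $\hat B=\E[B|\F_s]\approx O_0$. The first claim and (\ref{quad}) give
\[
\sqrt\kappa\ip B{\Sigma_s}=\ip{\sqrt\kappa\tilde X_s}{\hat B\tilde T_s}=D^*(s)\big(\ip{O_0}{\hat B}+o(1)\big),
\]
which is the second claim.
\end{IEEEproof}

Secrecy forces the rotation to be random enough. Below, $\mathbf W$ denotes a fresh $n\times n$ matrix of independent standard Gaussian entries.

\begin{lem}\label{lsec}
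Let $I_e=0$ and $s_2\to0$. Let $O$ be a random orthogonal matrix, with $(O,X,T,S)$ independent of the channel noise. Suppose that $X\approx OT$ and $\mi(O;X,T|S)\to0$. Then
\[
\mi(O;\sqrt{s_2}\,O+\mathbf W|S)\ge(1-o(1))s_2 .
\]
\end{lem}

\begin{IEEEproof}
For $0\le a\le s_2$ put $H_a=\sqrt a\,O+\mathbf W$ and $\phi(a)=\mi(X,O;Y_{s_2-a},H_a|T,S)$. By (\ref{sec}) and (\ref{om}), $\phi(0)\ge\MI(s_2)\ge s_2m(s_2)=(1-o(1))s_2$. Also $\phi(s_2)\le\mi(O;H_{s_2}|S)$. It remains to show that $\phi'=o(1)$ uniformly.

Let $\G$ be generated by $(T,S,Y_{s_2-a},H_a)$, so that $\phi'(a)=\mmse(O|\G)-\mmse(X|\G)$. For a copy $O^*$ of $O$ given $\G$,
\[
\mi(T;O,O^*|S)\le\mi(T;O|S)+\mi(\G;O|S)\le2\,\mi(X,T;O|S)+s_2\to0 .
\]
So $T$ is almost Gaussian given $(S,O,O^*)$. By (\ref{quad}),
\[
\mmse(X|\G)=\tfrac12\|(O-O^*)T\|^2+o(1)=\tfrac12\|O-O^*\|^2+o(1)=\mmse(O|\G)+o(1).
\]
\end{IEEEproof}

\section{SNR Mismatch Analysis}

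In this section, we show that the schemes of Section III are asymptotically optimum.

\begin{thm}\label{t3}
\begin{enumerate}
\item Let $I_e=0$. Then $\Lc/\ell\to1$ along every sequence of parameters $(s_1,s_2,\gamma)$ with $0<\ell\to0$.
\item Let $I_e=0$. There is an absolute constant $c>0$ such that $c\Psi\le\Lc\le\Psi\log4$ for all $(s_1,s_2,\gamma)$.
\item For fixed $s_2$, $\gamma$ and $I_e$, we have $\lim_{s_1\to\infty}s_1\Lc=\max\{\kappa-1,\gamma\kappa\}$.
\end{enumerate}
\end{thm}

The upper bounds follow from Theorem~\ref{t2}, and from Theorem~\ref{t1} with $\sigma=s_1$.

Part 2 follows from part 1. Indeed, part 1 gives $\ell_0\in(0,1)$ such that $\Lc\ge\ell/2$ whenever $\ell\le\ell_0$. If $\ell>\ell_0$, increase $s_1$ until $\ell=\ell_0$, which cannot increase $\Lc$. Thus $\Lc\ge\ell_0\ell/2$ always, and (\ref{ell2}) applies.

Suppose that the lower bound in part 1 fails. Then, along some sequence, there are codes with regret less than $\epsilon=c_0\ell$, for a fixed $c_0\in(0,1)$. After passing to a subsequence, one of the following holds:
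\begin{itemize}
\item[A.] $s_1\to\infty$;
\item[B.] $s_1$ is bounded and $\ell/s_1\to0$;
\item[C.] $s_1=O(\ell)$.
\end{itemize}
If part 3 fails, then by (\ref{ell1}) we have such codes in case A. We reach a contradiction in each case by proving $\epsilon\ge(1-o(1))\ell$.

In cases A and B, $\ell\sim\psi(s_1)$ by (\ref{ell1}). Lemmas~\ref{lside} and~\ref{lrot} give $\epsilon\ge(1-o(1))\gamma\kappa/(1+s_1)$. In these two cases it remains to prove
\begin{equation}\label{goal}
\epsilon\ge\frac{\kappa-1}{s_1}-o(\ell).
\end{equation}

\subsection{High Minimum SNR}

Here $s_2/s_1=O(\ell)$, both in part 1 and in part 3. For $s\in[s_0,2s_0]$ write $d=D^*(s)$, $J=J(s)$ and $D=D(s)$. We have
\begin{equation}\label{dJ}
0\le J-\frac1{1+s}\le\epsilon,\qquad d-\frac1{1+s}=\frac{\kappa-1}{1+s}.
\end{equation}
Thus $d,J\to0$ and $d-J=O(\ell)$. We need $J\ge d-o(\ell)$. To obtain it, we pass the output through a diffusion that amplifies any deficit in $J$.

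\emph{The diffusion.} Let $p$ be the density of $Y_s$ given $S$, and let $\mathsf W_t$ be an independent Brownian motion. Define
\[
d\Theta_t=\tfrac12\nabla\log p(\Theta_t)\,dt+d\mathsf W_t,\qquad\Theta_0=Y_s .
\]
Since $X$ is bounded, the drift is smooth and Lipschitz. Given $S$, the process is stationary and reversible. We use its entropy dissipation formula and the spectral decomposition of its generator $\mathcal A$ \cite{bgl}. The drift has norm $\sqrt J/2$, so for fixed $t$,
\begin{equation}\label{bm}
\Theta_t-\Theta_0\approx\mathsf W_t .
\end{equation}

\emph{An entropy bound.} Let $N_t$ and $J_t$ be the entropy power and the Fisher information per dimension of $\Theta_t$ given $(X,S)$. By stationarity, $\mi(X;\Theta_t|S)=\MI(s)-\log N_t$. Entropy dissipation and Stam's inequality give $(\log N_t)'=J_t-J\ge1/N_t-J$. Since $N_0=1$,
\[
N_t\ge\Phi_t(J),\qquad\text{where }\Phi_t(a)=1+(1-a)\frac{1-e^{-at}}a .
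\]
Put $D_t=\mmse(T|S,\Theta_t)$ and $\eta_t=\mmse(X|T,S,\Theta_t)$. Generate $Z$ with independent noise. Then
\begin{align*}
\mi(X;Z|T,S)&\le\mi(X;\Theta_t|S)-\mi(T;\Theta_t|S)+\mi(X;Z|T,S,\Theta_t)\\
&\le\MI(s)-\log\Phi_t(J)+\log D_t+s_2\eta_t .
\end{align*}
With (\ref{sec}) and $\Delta(s)\ge\Delta(s_2)$, this becomes
\begin{equation}\label{key}
D_t\ge d\,\Phi_t(J)\,e^{-s_2\eta_t}.
\end{equation}
Estimating $X$ by $\Theta_t/\sqrt s$ shows that $\eta_t=O_t(1/s)$, where the subscript allows the constant to depend on $t$. Hence
\begin{equation}\label{crude}
D_t\ge d\,\Phi_t(d)\,(1-O_t(\ell)).
\end{equation}

\emph{A spectral bound.} Write $\hat T_s=g(Y_s)$ and $\E[B|\F_s]=\hat B(Y_s)$, suppressing $S$. Let $\nu$ be the spectral measure of $g$ for $-2\mathcal A$, averaged over $S$. Its mass is $1-D\le1-d$. By (\ref{immse}) and (\ref{grad}), its first moment is $\Ec=\|\nabla g\|^2=-sD'(s)$. Reversibility and Jensen's inequality give
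\begin{equation}\label{spec}
D_t=D+\int(1-e^{-\lambda t})\,\nu(d\lambda)\le D+(1-d)\big(1-e^{-t\Ec/(1-d)}\big).
\end{equation}
Put $\Ec^*=d(1-d)$. The right side equals $d\,\Phi_t(d)$ when $D=d$ and $\Ec=\Ec^*$. Comparing with (\ref{crude}) at $t=1$ gives $\Ec\ge\Ec^*(1-O(\ell))$ throughout $[s_0,2s_0]$.

Fix $\theta\in(0,1)$, and average with respect to $ds/s$ on $[s_0,(1+\theta)s_0]$. We have $-s(D^*)'(s)=\Ec^*(1+O(\ell))$. So, by (\ref{ent}), the average of $\Ec-\Ec^*$ is $O(\ell D^*(s_0)/\theta)$. The average of $\|\nabla\hat B\|^2=-s\frac{d}{ds}\mmse(B|\F_s)$ is $o(1)$, by Lemma~\ref{lrot}. Using the lower bound on $\Ec$ and Markov's inequality, we can fix $s$ in this interval with
\[
|\Ec/\Ec^*-1|\le C\ell/\theta,\qquad\|\nabla\hat B\|\to0 .
\]
Here and below, $C$ does not depend on $t$ or $\theta$. By (\ref{spec}) and concavity,
\begin{equation}\label{up}
D_t\le d\,\Phi_t(d)\,(1+C\ell/\theta).
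\end{equation}

\emph{A bound on $\eta_t$ that does not grow with $t$.} Fix $t$. By It\^o's formula,
\[
g(\Theta_t)-g(\Theta_0)=\int_0^t\nabla g(\Theta_a)\,d\mathsf W_a+\int_0^t\mathcal Ag(\Theta_a)\,da .
\]
The last term has squared norm
\[
\int\big(\lambda t-2(1-e^{-\lambda t/2})\big)\nu(d\lambda)\le t\Ec+D-D_t=o(d),
\]
by (\ref{crude}) and $\Phi_t(d)\to1+t$. Next, $\|\nabla g\|^2\sim d$, and $\ip{\nabla g}{\hat B^T}=\sqrt s\ip{\Sigma_s}B\sim\sqrt d$ by (\ref{rot}). Thus $\nabla g/\sqrt d\approx\hat B^T$. Also $\|\hat B(\Theta_a)-\hat B(\Theta_0)\|^2\le a\|\nabla\hat B\|^2\to0$. The It\^o isometry now gives
\[
\big(g(\Theta_t)-g(\Theta_0)\big)/\sqrt d\approx\hat B(\Theta_0)^T\mathsf W_t .
\]
Multiply by $\hat B(\Theta_0)$, which is independent of $\mathsf W_t$. Since $\|\hat B\hat B^T-I\|^2\le1-\|\hat B\|^2\to0$, (\ref{bm}) yields
\[
\Theta_t\approx\Theta_0+\hat B(\Theta_0)\big(g(\Theta_t)-g(\Theta_0)\big)/\sqrt d .
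\]
By reversibility, the same holds with $\Theta_0$ and $\Theta_t$ exchanged. As $\|\Theta_0-\sqrt sX\|=1$ and $\|T-g(\Theta_0)\|^2=D\sim d$, we obtain
\[
\big\|\sqrt sX-\Theta_t-\hat B(\Theta_t)\big(T-g(\Theta_t)\big)/\sqrt d\,\big\|\le2+o(1).
\]
Hence $\eta_t\le5/s$ eventually.

Now (\ref{key}) and (\ref{up}) give $\log\Phi_t(J)-\log\Phi_t(d)\le C\ell/\theta$. As $a\to0$, the derivative of $-\log\Phi_t(a)$ tends to $(t+t^2/2)/(1+t)>t/2$. Therefore $d-J\le2C\ell/(\theta t)$ eventually. By (\ref{dJ}),
\[
\epsilon\ge\frac{\kappa-1}{1+(1+\theta)s_0}-\frac{2C\ell}{\theta t}.
\]
Letting $t\to\infty$ and then $\theta\to0$ proves (\ref{goal}).

\subsection{Moderate Minimum SNR}

Here $s_2\le s_1\psi(s_1)\to0$, so $\kappa\to1$. We first show that a matrix which the receiver can estimate accurately carries little information.

Let $M$ be a bounded random matrix, with $(M,X,S)$ independent of the channel noise. Put $\mu=\mmse(M|\F_{s_0})$, $H=\sqrt aM+\mathbf W$, and
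\[
q(s)=\mi(Y_s;H|S)=\MI(s)-\mi(X;Y_s|S,H).
\]
For $s\ge s_0$ we have $0\le\mi(M;H|S)-q(s)=\mi(M;H|\F_s)\le a\mu$. So, for $\theta\in(0,1]$, some $s\in[s_0,(1+\theta)s_0]$ has $sq'(s)\le2a\mu/\theta$. The Fisher information per dimension of $Y_s$ given $(S,H)$ is $J(s)+sq'(s)$. Stam's inequality and (\ref{om}) give
\[
q(s)\le\log\big[(1+s)(J(s)+sq'(s))\big]\le s\epsilon+(1+s)sq'(s).
\]
Since $s_0$ is bounded,
\begin{equation}\label{cheap}
\mi(M;\sqrt aM+\mathbf W|S)\le(1+\theta)s_0\epsilon+O(a\mu/\theta).
\end{equation}

Apply (\ref{cheap}) first with $M=B$ and $a=\theta=1$. For $H=B+\mathbf W$ we get $\mmse(B|S,H)\le\mi(B;H|S)\to0$. Let $O$ be an orthogonal matrix nearest to $\E[B|S,H]$. Then $O\approx B\approx O_0$ and $\mi(O;X,T|S)\to0$.

We claim that $X\approx OT$. Take $s=s_0$. The vector $\tilde T_s/\sqrt{D^*(s)}$ remains almost Gaussian given $(\F_s,H)$. So (\ref{rot}) and (\ref{quad}) give $\tilde X_s\approx O_0\tilde T_s\approx O\tilde T_s$. On the other hand, the linear estimate $\sqrt sY_s/(1+s)$ of $X$ has error at most $1/(1+s)=m(s)+o(1)$. Hence $\tilde X_s\approx(X-\sqrt sW_s)/(1+s)$. Taking inner products of both expressions with $OT$ gives
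\[
\frac{\ip X{OT}}{1+s}=\ip{\tilde T_s}{T}+o(1)=\frac1{1+s}+o(1),
\]
which proves the claim.

Now apply (\ref{cheap}) with $M=O$ and $a=s_2$, for which $\mu\to0$. With Lemma~\ref{lsec}, we obtain $(1-o(1))s_2\le(1+\theta)s_0\epsilon$ for every fixed $\theta$. This proves (\ref{goal}).

\subsection{Low Minimum SNR}

Here the weakest receivers need to know only part of the rotation, so we must measure that part at each SNR. By (\ref{ell2}), $s_2=O(\ell^2)$ and $\gamma=O(\ell)$. By (\ref{om}) and the monotonicity of $m$, we have $\omega\le\epsilon+s_2$ on $[0,1]$. Also $D(w)\le1/(1+w)+O(\ell)$ on $[0,1]$.

Let $\F'_w$ be generated by $S$ and a second family of channel outputs with independent noise. Apply Lemma~\ref{lstab} with $x=X$, $v=T$, $\G$ generated by $S$, and $u_0=\ell^{4/5}$. We obtain an $\F'_{u}$-measurable orthogonal $O$ with $X\approx OT$ and $\mi(O;X,T|S)\le u\le u_0$. Put
\[
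\Gamma(s)=\|\E[O|\F_s]\|^2,\qquad r=\ell^{2/3}.
\]

Let $O'$ be a copy of $O$ given $(X,V)$. Since $T\approx V$, we have $OV\approx X\approx O'V$. Since $\mi(V;O,O')=O(\gamma+u)$, (\ref{quad}) gives $O\approx O'$. Hence $B=\E[O|X,V]\approx O$. The matrix built in the same way from $\F_u\subset\F_r$ is also close to $B$, so $\Gamma(r)\to1$. For $w\le r$, we have $\hat T_w\approx0$, and $T$ is almost Gaussian given $(\F_w,O)$. With $\hat B_w=\E[B|\F_w]$, it follows that
\begin{equation}\label{BG}
\ip B{\Sigma_w}=\ip{OT}{\hat B_wT}+o(1)=\Gamma(w)+o(1).
\end{equation}

\begin{lem}\label{llow}
For fixed $K>1$, uniformly in $s\in[\ell,K\ell]$,
\begin{align}
1-D(s)&\le s\Gamma(s)+o(\ell),\label{c1}\\
s\omega(s)-\Delta(s)&\ge s_2\Gamma(s)-o(\ell^2),\label{c2}\\
\epsilon&\ge\omega(s)+\gamma(1-\Gamma(s))-o(\ell).\label{c3}
\end{align}
\end{lem}

\begin{IEEEproof}
\emph{Proof of (\ref{c1}).} The vector $\bar T=\E[T|\F_r,\F'_u]$ has squared norm at most $r+u=r+o(r)$. Both $\hat T_r$ and $\sqrt rO^TY_r$ have squared norm at most $r+o(r)$, and inner product $r+o(r)$ with $\bar T$. Hence
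\[
\|\hat T_r-\sqrt r\,O^TW_r\|^2=o(r).
\]
Let $f=\hat T_s$, $\rho=s/r$ and $F=\E[f|S,Y_r]$. Then $\|f\|^2=1-D(s)\le s$. The inequality in (\ref{f0}) applies at SNR $s$ with $\delta=0$, because $T$ is exactly Gaussian given $S$. The information between two independent outputs is $2\MI(s)-\MI(2s)\le s^2+\Delta(2s)=O(\ell^2)$. So $\|f_0\|^2=O(\ell^{3/2})$, and $\|F\|^2\le\|f_0\|^2+\rho s=O(\rho s)$. Since $\E[W_r|W_s]=\sqrt\rho\,W_s$,
\[
\|f\|^2=\ip{\hat T_r}F=\sqrt r\ip{O^TW_r}f+o(s)=\sqrt s\ip{O^TW_s}f+o(s)=\sqrt s\ip{O^TY_s}f+o(s).
\]
Let $O^*$ be a copy of $O$ given $\F_s$. Then $\mi(Y_s;O,O^*|S)\le2s$, so $Y_s$ is almost Gaussian given $(S,O,O^*)$. Thus
\[
\|\E[O^TY_s|\F_s]\|^2=\ip{O^TY_s}{O^{*T}Y_s}=\Gamma(s)+o(1).
\]
It follows that $\|f\|^2\le\sqrt{s\Gamma(s)}\,\|f\|+o(s)$, which implies (\ref{c1}).

\emph{Proof of (\ref{c2}).} For $0\le w\le s$, the average of $m(r')-m(r'+w)$ over $r'\in[r,2r]$ is at most
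\[
\frac wr\big(m(r)-m(2r+w)\big)\le\frac wr(r+w+\epsilon)=w(1+o(1)).
\]
Integrating over $w$, we find $r'\in[r,2r]$ such that $m_0=m(r')=1-o(1)$ satisfies
\[
\MI(r'+s)-\MI(r')\ge sm_0-s^2/2-o(\ell^2).
\]
Put $X^\circ=X-\E[X|\F'_{r'}]$, and apply (\ref{tan}), given $S$, to $\xi=(\sqrt{s_2}\,O,\sqrt sX^\circ)$. Split the left side by the chain rule. The first term is bounded by Lemma~\ref{lsec}. The second term can only decrease if we also condition on $\F'_{r'}$, which determines $O$, and it then equals $\MI(r'+s)-\MI(r')$. So the left side is at least
\[
s_2+sm_0-s^2/2-o(\ell^2).
\]
On the right side, $\MI(s)-sm(s)=s^2/2+s\omega(s)-\Delta(s)+o(\ell^2)$. Since $\ip{X^\circ}{Y_s}=\sqrt s\,m_0$, linear estimation of $X^\circ$ gives
\[
\mmse(\xi|\F_s)\le s_2(1-\Gamma(s))+sm_0-\frac{s^2m_0^2}{1+s}.
\]
The terms in $sm_0$ and $s^2$ cancel up to $o(\ell^2)$, and (\ref{c2}) remains.

\emph{Proof of (\ref{c3}).} Going from SNR $s$ to SNR $r$ amounts to observing $\sqrt{r-s}\,X+W'$, with fresh noise $W'$. Put $e=\hat X_r-\hat X_s$ and $\zeta=(B-\hat B_s)S$. Then
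\[
\|e\|^2=m(s)-m(r),\qquad\ip e{W'}=\sqrt{r-s}\,m(r),\qquad\ip\zeta{W'}=0 .
\]
For a copy $B^*$ of $B$ given $\F_s$, we have $\mi(S;B,B^*)\le2\,\mi(S,Y_s;X,V)\to0$. So (\ref{quad}) gives $\|\zeta\|^2=\frac12\|(B-B^*)S\|^2=1-\Gamma(s)+o(1)$. The vector $e$ is orthogonal to $\hat B_sS$, and $\|e\|\to0$. By (\ref{stein}) and (\ref{BG}),
\[
\ip e\zeta=\ip e{BG}+o(\sqrt\gamma)=\sqrt\gamma\,\big(1-\Gamma(s)+o(1)\big).
\]
Expanding $\|e-\sqrt{r-s}\,m(r)W'-\sqrt\gamma\,\zeta\|^2\ge0$ yields
\[
m(s)-m(r)\ge(r-s)m(r)^2+\gamma(1-\Gamma(s))-o(\ell).
\]
The left side is $r-s+\omega(r)-\omega(s)+O(r^2)$. The first term on the right is $r-s+O(r^2)$. Since $r^2=o(\ell)$ and $\omega(r)\le\epsilon$, (\ref{c3}) follows.
\end{IEEEproof}

Let $\Gamma_0(s)=(1-\ell/s)^+\,\mathbf 1\{s\ge s_1\}$. This is the distribution function of $\max\{s_1,\ell/w\}$ when $w$ is uniform on $[0,1]$. Since $\psi(s)\le(1+s_2)\max\{s_2/s,\gamma\}$, integration by parts in (\ref{ell}) gives
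\begin{equation}\label{target}
(1-o(1))\ell\le\gamma+s_2\int_0^{s_2/\gamma}\frac{\Gamma_0(s)}{s^2}\,ds,
\end{equation}
where $s_2/0=\infty$.

If $s_2/\gamma\le\ell$, the integral vanishes. Lemma~\ref{lside} at SNR $r$, with (\ref{BG}), then gives $\epsilon\ge(1-o(1))\gamma\ge(1-o(1))\ell$.

Otherwise put $s^*=\min\{s_2/\gamma,K\ell\}$. For $s_1\le s\le K\ell$, (\ref{ent}) and $\epsilon\le\ell$ give $1-D(s)\ge s-\ell-O(\ell^2)$. So (\ref{c1}) implies $\Gamma\ge\Gamma_0-o(1)$ on $[\ell,K\ell]$. Since $(\Delta(s)/s)'=(s\omega(s)-\Delta(s))/s^2$, integrating (\ref{c2}) over $[\ell,s^*]$ gives
\[
\frac{\Delta(s^*)}{s^*}\ge s_2\int_0^{s^*}\frac{\Gamma_0(s)}{s^2}\,ds-o(\ell).
\]
Now use (\ref{c3}) and (\ref{c2}) at $s^*$, where $s_2/s^*\ge\gamma$:
\[
\epsilon\ge\frac{\Delta(s^*)}{s^*}+\frac{s_2}{s^*}\Gamma(s^*)+\gamma(1-\Gamma(s^*))-o(\ell)\ge\gamma+s_2\int_0^{s^*}\frac{\Gamma_0(s)}{s^2}\,ds-o(\ell).
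\]
The omitted part of the integral in (\ref{target}) contributes at most $s_2/(K\ell)=O(\ell/K)$. Letting $K\to\infty$ gives $\epsilon\ge(1-o(1))\ell$. This completes the proof of Theorem~\ref{t3}.

\section{Conclusions}

We studied how closely one code can follow the optimum distortion of a Gaussian source over a Gaussian wiretap channel, with matched bandwidth and receiver side information, when only a minimum SNR is known. For a vanishing leakage rate, we found the minimum regret within an absolute constant factor for all parameters, and its leading term whenever it is small. In that setting it is zero only when there is neither an eavesdropper nor side information. For a fixed leakage rate, we showed that the high-SNR loss of the hybrid scheme of \cite{bp} can be multiplied by $\max\{1-1/\kappa,\gamma\}$ and by no smaller factor. The constant $c$ in Theorem~\ref{t3} is not explicit, and the exact regret remains open when it is not small.

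\end{document}
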